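# Dyadic Averaging for Constrained Online Learning: Paying Only the Square Root of the Constraint Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with time-varying constraints. Suppose that the dynamic benchmark has path length $O(T^{V_x})$ and the constraints have total variation $O(T^{V_g})$. The COLDQ algorithm of Wang, Yan and Liu then has $O(T^{(1+V_x)/2})$ dynamic regret and $O(T^{V_g})$ hard constraint violation. We give an algorithm that retains both guarantees under the same assumptions and needs no knowledge of $V_x$ or $V_g$. When the constraints are smooth and the decision set contains a ball, its violation is also $\tilde O(T^{(V_x+V_g)/2})$, with no explicit dependence on the dimension and no Slater condition. For the static benchmark we obtain $\tilde O(T^{V_g/2})$ violation with $O(\sqrt T)$ regret, or with $O(\log T)$ regret for strongly convex losses. We extend these bounds to every Hölder smoothness exponent and prove lower bounds that match up to logarithmic factors. The analysis bounds the violation by a discrete Young integral along the decisions, and a dyadic averaging step controls the quadratic variation of the decisions.

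## 1 Introduction

In constrained Online Convex Optimization (OCO), each decision is made before its loss and constraints are known. A learner is judged by its regret and by its hard constraint violation, in which a surplus in one slot cannot cancel a deficit in another.

Wang, Yan and Liu (2025) bounded the hard violation by the total variation $O(T^{V_g})$ of the constraints, with $O(T^{(1+V_x)/2})$ dynamic regret. A second line of work ignores the variation. It obtains $\tilde O(\sqrt T)$ violation for the static benchmark (Sinha and Vaze 2024) and $O(T^{(1+V_x)/2})$ for the dynamic one (Supantha and Sinha 2025). For the static benchmark the two lines meet at $V_g=1/2$. These results therefore treat a constraint that moves by $T^{-1/2}$ per slot as no easier than one that is replaced in every slot.

This raises a question: *must the violation grow linearly with the constraint variation until it reaches the worst-case rate?* We show that it must for nonsmooth constraints, whereas for smooth constraints the correct dependence is a square root.

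**Contributions.**

- We introduce Constrained Online Learning with Dyadic Averaging (COLDA). It remembers the last violated version of each constraint and averages its iterate with earlier iterates at dyadic lags.
- With expert tracking, COLDA has the guarantees of COLDQ under the same assumptions. For smooth constraints it lowers the violation exponent from $V_g$ to $\min\{V_g,(V_x+V_g)/2\}$ (Theorem 4).
- For the static benchmark the exponent is halved, for both convex and strongly convex losses. This holds even with only first-order feedback on the constraints (Corollary 2).
- We determine the dimension-free minimax violation, up to logarithms, for every path length, variation and Hölder exponent (Theorems 4 and 5). We also show that COLDQ's violation bound cannot be improved uniformly without some added regularity.

| Reference | Constraints | Regret | Hard violation |
|---|---|---|---|
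| Wang, Yan and Liu (2025) | bounded | dynamic, $T^{(1+V_x)/2}$ | $T^{V_g}$ |
| Supantha and Sinha (2025) | Lipschitz | dynamic, $T^{(1+V_x)/2}$ | $T^{(1+V_x)/2}$ |
| **Theorem 4** | smooth | dynamic, $T^{(1+V_x)/2}$ | $\min\{T^{V_g},\,T^{(V_x+V_g)/2}\log^2T\}$ |
| **Theorem 5** (lower bound) | affine | any | $\min\{T^{V_g},\,T^{(V_x+V_g)/2}\}$ |
| Wang, Yan and Liu (2025) | bounded | static, $\sqrt T$ or $\log T$ | $T^{V_g}$ |
| Sinha and Vaze (2024) | Lipschitz | static, $\sqrt T$ or $\log T$ | $\tilde O(\sqrt T)$ |
| **Corollary 2** | smooth | static, $\sqrt T$ or $\log T$ | $\min\{T^{V_g},\,T^{V_g/2}\log^{3/2}T\}$ |

*Table 1: Orders of the bounds. "Smooth" means Assumptions 4 and 5 with $\nu=1$. Regret $\log T$ refers to strongly convex losses.*

## 2 Related Work

### 2.1 OCO with Fixed Constraints

Zinkevich (2003) bounded dynamic regret in terms of the comparator's path length $P$. Zhang, Lu and Zhou (2018) established the optimal rate $\sqrt{T(1+P)}$ using a grid of experts. Long-term constraints go back to Mahdavi, Jin and Yang (2012), and hard violation to Yuan and Lamperski (2018). For fixed constraints, Guo et al. (2022) obtained $O(\sqrt T)$ static regret with $O(1)$ hard violation.

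### 2.2 OCO with Time-Varying Constraints

The closest work is COLDQ. Its violation bound, like the soft violation bound of Liu et al. (2021), is linear in the total variation. Liu et al. (2026) study structured classes of variation, including slow drift.

Lekeufack and Jordan (2024) and Abdullah et al. (2026) bound the violation through the error in predicting the gradient of $[g_t]_+$. That gradient jumps at the boundary of the feasible region, so slow variation of $g_t$ need not make the error small. Lekeufack and Jordan point out this obstacle even for fixed constraints.

When all constraints share a feasible point, the geometry of nested sets gives further bounds (Vaze and Sinha 2025; Balasundaram, Mahendran and Vaze 2026; Sarkar and Chakrabartty 2026). They depend on the dimension or the instance, and in a small fixed dimension they can be better than ours.

**Comparisons.** For smooth constraints, our dynamic exponent is strictly below both $V_g$ and $(1+V_x)/2$ whenever $V_x<V_g<1$. Our static exponent is strictly below both $V_g$ and $1/2$ whenever $0<V_g<1$.

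Several ingredients are borrowed.

- The chaining in Theorem 2 is a discrete endpoint form of the inequality of Young (1936), in the spirit of the sewing lemma (Gubinelli 2004).
- Mixing with past iterates (Bousquet and Warmuth 2002) and entropic updates with a floor (Herbster and Warmuth 2001) appear in the tracking literature. The expert grid is that of Zhang, Lu and Zhou.
- Supantha and Sinha add a distance penalty that makes the per-slot regret nonnegative, and we use the same device.
- Theorem 3 follows Sinha and Vaze in playing exponential growth against the trivial lower bound on regret. Our lower bound refines the standard construction with one random sign per coordinate.

## 3 Constrained Online Convex Optimization

In each slot $t=1,\dots,T$, where $T\ge2$, the learner chooses $x_t\in\mathcal X\subset\mathbb R^p$. It then observes a subgradient $\nabla f_t(x_t)$ of the loss and the constraint function $g_t=(g_t^1,\dots,g_t^N)$. Write $\mathcal K_t=\{x\in\mathcal X:g_t(x)\preceq0\}$.

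### 3.1 Assumptions

The first three assumptions are those of COLDQ, with the conditions for its benchmark to exist made explicit.

**Assumption 1.** *$\mathcal X$ is compact and convex, with diameter at most $R$.*

**Assumption 2.** *Each $f_t$ is convex, with subgradients of norm at most $D$ on $\mathcal X$.*

**Assumption 3.** *Each $g_t^n$ is convex and continuous with $|g_t^n|\le G$ on $\mathcal X$, and each $\mathcal K_t$ is nonempty.*

The next two are used only to bound the violation. The algorithms do not know their constants.

**Assumption 4.** *Each $g_t^n$ is $L$-Lipschitz on $\mathcal X$.*

**Assumption 5** (with exponent $\nu\in[0,1]$)**.** *If $\nu>0$, then $\mathcal X$ contains a ball of radius $r$, and each $g_t^n$ is differentiable with $\|\nabla g_t^n(x)-\nabla g_t^n(y)\|\le\beta\|x-y\|^\nu$ on $\mathcal X$. If $\nu=0$, nothing is assumed.*

The ball need not satisfy any constraint, so equality constraints are allowed. All experiments of Wang, Yan and Liu satisfy Assumptions 4 and 5 with $\nu=1$. Our $O(\cdot)$ notation hides only $R,D,G,N,L,\beta,r$ and the strong convexity constant $\mu$ of Section 5.4.

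### 3.2 Performance Metrics

A sequence $u=(u_t)$ is *feasible* if $u_t\in\mathcal K_t$ for all $t$. Define

$$\mathrm{REG}(u)=\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big],\qquad \mathrm{VIO}(t)=\sum_{s=1}^t\sum_{n=1}^N[g_s^n(x_s)]_+ .$$

The dynamic regret is $\mathrm{REG}_{\rm d}=\mathrm{REG}(x^\star)$, where $x_t^\star$ is any minimizer of $f_t$ over $\mathcal K_t$. When $\bigcap_t\mathcal K_t\neq\emptyset$, the static regret $\mathrm{REG}_{\rm s}$ is the maximum of $\mathrm{REG}(u)$ over constant feasible sequences.

### 3.3 Variation Measures

Let $P(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|$, and set

$$P=P(x^\star),\qquad V=\max\Big\{1,\ \sum_{t=2}^T\max_{x\in\mathcal X}\|g_t(x)-g_{t-1}(x)\|\Big\}.\tag{1}$$

The exponents above mean $P=O(T^{V_x})$ and $V=O(T^{V_g})$.

Our analysis uses a third measure. With $\mathrm{Lip}$ denoting the Lipschitz seminorm on $\mathcal X$, let

$$W_n=\max_{1\le t_0<\dots<t_k\le T}\Big(\sum_{i=1}^k\mathrm{Lip}\big(g^n_{t_i}-g^n_{t_{i-1}}\big)^2\Big)^{1/2},\qquad W=\sum_{n=1}^NW_n,\tag{2}$$

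where the maximum is also over $k$. Smoothness lets us bound $W$ by $V$.

**Lemma 1.** *Let $\gamma=\nu/(1+\nu)$. Under Assumptions 1–5, $W+\sqrt V=O\big(\sqrt T\,(V/T)^\gamma\big)$.*

The minimax violation will turn out to be, up to logarithms,

$$\Psi_\nu(P,V)=\min\Big\{V,\ \sqrt{(1+P)T}\,(V/T)^{\gamma}\Big\}.\tag{3}$$

In particular, $\Psi_1=\min\{V,\sqrt{(1+P)V}\}$ and $\Psi_0=\min\{V,\sqrt{(1+P)T}\}$.

## 4 Constrained Online Learning with Dyadic Averaging (COLDA)

The parameters are $\kappa>0$ and a sequence $0<\alpha_0=\alpha_1\le\alpha_2\le\cdots$, which may be chosen online.

### 4.1 Dyadic Averaging

Let $J=\lfloor\log_2T\rfloor+1$ and $\pi_j(t)=2^j\lfloor t/2^j\rfloor$. Thus $\pi_0(t)=t$ and $\pi_J(t)=0$ for $0\le t\le T$. Sums over $j$ run over $0,\dots,J-1$. For $t\ge1$, let $I_t=\{j:2^j\text{ divides }t\}$. Define

$$m_t=2\alpha_t-\frac1J\sum_j\alpha_{\pi_j(t)},\qquad m_t'=m_{t-1}+2(\alpha_t-\alpha_{t-1}).$$

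Both weights are at least $\alpha_t$, and both equal $\alpha$ if $\alpha_t\equiv\alpha$.

Set $y_0=x_1$. For $t\ge1$, let $y_t$ be the minimizer and $e_t$ the minimum value of

$$y\ \mapsto\ m_t'\|y-x_t\|^2+\frac1J\sum_{j\in I_t}\alpha_{t-2^j}\|y-y_{t-2^j}\|^2 .\tag{4}$$

The point $y_t$ is a weighted average of points of $\mathcal X$, so it lies in $\mathcal X$. Our Lyapunov function is

$$\Phi_t(u)=m_t\|x_{t+1}-u\|^2+A_t(u),\qquad A_t(u)=\frac1J\sum_j\alpha_{\pi_j(t)}\|y_{\pi_j(t)}-u\|^2 .$$

The weights in $\Phi_t$ sum to $2\alpha_t$. Averaging releases the same amount $e_t$ for every comparator.

**Lemma 2.** *For all $t\ge1$ and all $u$, we have $e_t\le2\alpha_tR^2$ and*

$$\Phi_{t-1}(u)+2(\alpha_t-\alpha_{t-1})\|x_t-u\|^2=m_t\|y_t-u\|^2+A_t(u)+e_t.\tag{5}$$

### 4.2 Constraint Memory

For each constraint $n$, COLDA stores the last slot $\tau_t^n$ in which it was violated, together with a slack $b_t^n\in[\epsilon,R]$. Here $\epsilon=R/T$ and $b_1^n=\epsilon$. Call $t$ a *reset* of $n$ if $t=1$ or $g_t^n(x_t)>0$. Put

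$$(\tau_t^n,\tilde b_t^n)=\begin{cases}(t,\epsilon)&\text{at a reset},\\(\tau_{t-1}^n,b_t^n)&\text{otherwise.}\end{cases}\tag{6}$$

Let $d(a,b)=a\ln(a/b)-a+b\ge0$. Given a vector $\ell_t$, define $(x_{t+1},b_{t+1})$ as the solution of the convex program

$$\begin{aligned}\mathbf P_t:\quad\min_{x\in\mathcal K_t,\ b\in[\epsilon,R]^N}\ \ &\langle\ell_t,x\rangle+m_t\|x-y_t\|^2+\kappa\sum_nd(b^n,\tilde b_t^n)\\ \text{s.t.}\ \ &\mathrm{dist}(x,\mathcal K_{\tau_t^n})\le b^n\quad\text{for all }n.\end{aligned}$$

The program is always feasible, since one may take $b^n=R$.

### 4.3 Algorithm Intuition

Let $\phi_t=g^n_{\tau_t^n}$ be the remembered constraint. Up to the slack, the violation in slot $t$ is at most $(\phi_t-\phi_{t-1})(x_t)$. Bounding these terms separately gives $O(V)$. The sum would telescope, however, if $x_t$ stood still, and it nearly telescopes if the decisions have small quadratic variation at every time scale.

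Averaging makes this quadratic variation appear with a negative sign in the regret bound, which limits its size. The slack lets the learner leave an outdated constraint in order to follow a moving benchmark.

### 4.4 The COLDA Algorithm

> **Algorithm 1 (COLDA).** Choose any $x_1\in\mathcal X$. For $t=1,\dots,T$:
>
> 1. Play $x_t$, and receive $\ell_t=\nabla f_t(x_t)$ and $g_t$.
> 2. Update the memory by (6), and compute $y_t$ and $e_t$ from (4).
> 3. Solve $\mathbf P_t$, and choose $\alpha_{t+1}\ge\alpha_t$.

COLDA solves one convex program per slot. It stores $O(\log T)$ points and the constraints of at most $N+1$ slots.

## 5 Performance Bounds of COLDA

### 5.1 Preliminary Analysis

Define

$$q_t=\|x_t-y_t\|^2+\frac1J\sum_{j\in I_t}\|y_t-y_{t-2^j}\|^2,$$

and the observable, nondecreasing quantities

$$Q_t=\sum_{s\le t}q_s,\qquad S_t=\sum_{s\le t}\sum_nd(\tilde b_s^n,b_s^n),\qquad E_t=\frac12\sum_{s\le t}e_s+\kappa S_t .$$

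Inequalities (7)–(10) below hold for arbitrary input vectors with $\|\ell_t\|\le D$. We will need this for expert tracking.

**Lemma 3.** *Under Assumptions 1–3, every feasible $u$ satisfies*

$$\begin{aligned}\sum_{t=1}^T\big[\langle\ell_t,x_t-u_t\rangle+D\|x_{t+1}-x_t\|\big]+E_T\le{}&2\alpha_1R^2+(4R\alpha_T+2\kappa NJ)P(u)\\&+\sum_{t=1}^T\Big[2(\alpha_t-\alpha_{t-1})\|x_t-u_t\|^2+\frac{3D^2}{\alpha_t}\Big].\end{aligned}\tag{7}$$

### 5.2 Bounding Dynamic Regret

**Theorem 1.** *Suppose Assumptions 1–3 hold. Given $\bar P\ge0$, set*

$$\rho=D\sqrt{TR(R+\bar P)},\qquad\alpha_t\equiv\alpha=\frac{D^2T}{\rho},\qquad\kappa=\frac{R\alpha}{NJ}.$$

*Then $E_t=\frac\alpha2Q_t+\kappa S_t$, and every feasible $u$ with $P(u)\le\bar P$ satisfies*

$$\sum_{t=1}^T\big[\langle\ell_t,x_t-u_t\rangle+D\|x_{t+1}-x_t\|\big]+E_T\le9\rho.\tag{8}$$

*In particular, Algorithm 1 has $\mathrm{REG}(u)\le9\rho$.*

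### 5.3 Bounding Hard Constraint Violation

The quantities $Q_t$ and $S_t$ that appear on the left of (8) also control the violation.

**Theorem 2.** *Under Assumptions 1–3, for any parameters and any $t\le T$,*

$$\mathrm{VIO}(t)\le NG+\sqrt N\,V.\tag{9}$$

*If Assumption 4 also holds, then*

$$\mathrm{VIO}(t)\le3NG+2NLR+2LS_t+2JW\sqrt{Q_t}.\tag{10}$$

### 5.4 Static Benchmark and Strongly Convex Case

Suppose that for a known $\mu\ge0$,

$$f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\mu\|y-x\|^2\qquad\text{for all }x,y\in\mathcal X.$$

The case $\mu=0$ is ordinary convexity.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\bigcap_t\mathcal K_t\ne\emptyset$. Set*

$$\kappa=DT,\qquad\alpha_{t+1}=\alpha_t+\frac\mu2+\frac{e_t}{8R^2}\quad(t\ge1).$$

- *If $\mu=0$ and $\alpha_1=D\sqrt T/R$, then $\mathrm{REG}_{\rm s}\le5DR\sqrt T$.*
- *If $\mu>0$ and $\alpha_1=\mu/2$, then $\mathrm{REG}_{\rm s}\le\mu R^2+6D^2(1+\ln T)/\mu$.*

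*In both cases, $S_T=O(1)$ and $Q_T=O(\log T)$.*

### 5.5 Regret and Constraint Violation Bounds

**Corollary 1 (Known Path Length).** *Under Assumptions 1–4, COLDA tuned as in Theorem 1 with $\bar P\ge P$ has $\mathrm{REG}_{\rm d}=O(\sqrt{T(1+\bar P)})$ and*

$$\mathrm{VIO}(T)=O\Big(\min\Big\{V,\ \big(1+\bar P+W\sqrt{1+\bar P}\big)\log T\Big\}\Big).$$

*Under Assumption 5, this is $O(\Psi_\nu(\bar P,V)\log T)$.*

Our main result removes all knowledge of the dynamics. The algorithm, COLDA-Expert, is given in Appendix H. Its inputs are $T,R,D,G,N$, and it uses one loss subgradient per slot.

**Theorem 4 (Expert Tracking).** *Under Assumptions 1–3, COLDA-Expert satisfies*

$$\mathrm{REG}(u)\le28D\sqrt{TR(R+P(u))}\ \text{ for every feasible }u,\qquad\mathrm{VIO}(T)\le NG+\sqrt N\,V.$$

*Under Assumptions 1–4, it also satisfies*

$$\mathrm{VIO}(T)=O\big((W+\sqrt V)\sqrt{1+P}\,\log^2T\big).$$

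*Hence $\mathrm{VIO}(T)=O(\Psi_\nu(P,V)\log^2T)$ under Assumptions 1–5. For $\nu=1$,*

$$\mathrm{REG}_{\rm d}=O\big(T^{\frac{1+V_x}2}\big),\qquad\mathrm{VIO}(T)=O\Big(\min\Big\{T^{V_g},\ T^{\frac{V_x+V_g}2}\log^2T\Big\}\Big).$$

For the static benchmark, the violation does not depend on $P$ at all.

**Corollary 2 (Static Benchmark).** *Suppose Assumptions 1–5 hold and $\bigcap_t\mathcal K_t\ne\emptyset$. COLDA tuned as in Theorem 3 has static regret $O(\sqrt T)$ if $\mu=0$ and $O(\log T)$ if $\mu>0$, and*

$$\mathrm{VIO}(T)=O\Big(\min\Big\{V,\ \sqrt T\,(V/T)^\gamma\log^{3/2}T\Big\}\Big).$$

*If $\nu=1$, the same regret bounds and $\mathrm{VIO}(T)=O(\sqrt V\log^{3/2}T+\log^3T)$ are attainable when the only constraint feedback is $g_t^n(x_t)$ and $\nabla g_t^n(x_t)$.*

## 6 Lower Bounds

The next bound holds whatever the regret of the algorithm.

**Theorem 5.** *Let $\nu\in[0,1]$, $\bar P\ge0$ and $1\le\bar V\le T$, and let $\mathcal X$ be the unit ball of $\mathbb R^T$. For every algorithm, possibly randomized, there is an instance satisfying Assumptions 1–5 with $D=G=L=\beta=r=1$, and a dynamic benchmark for it, such that $P\le\bar P$, $V\le\bar V$ and*

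$$\mathbb E\,\mathrm{VIO}(T)\ge\Psi_\nu(\bar P,\bar V)/600 .$$

*For $\nu=1$ the constraints can be taken affine.*

**Remark.** For $\bar P=0$ the constraints in the proof share a feasible point, and the violation bound holds for any fixed loss, such as $\|x\|^2/2$. Corollary 2 is therefore also optimal up to logarithms.

The added assumptions cannot simply be dropped. The case $\nu=0$ shows that some smoothness is needed. Appendix J also gives affine instances with $P=0$ and violation at least $V/2$ when $\mathcal X$ is thin. Under Assumptions 1–3 alone, such instances exist for variation of every order up to $T$.

## 7 Conclusions

For smooth constraints, the dimension-free minimax hard violation is $\min\{V,\sqrt{(1+P)V}\}$ up to logarithms, and it is attainable together with $O(\sqrt{T(1+P)})$ dynamic regret. Formula (3) gives the rate for every Hölder exponent. We have not determined the optimal logarithmic factors, or the optimal dependence on $N$ and on the ratio $R/r$, which grows with the dimension for sets such as cubes.

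# Appendix

## A Proof of Lemma 1

Since $V=O(T)$ and $\gamma\le1/2$, we have $\sqrt V=O(\sqrt T(V/T)^\gamma)$. If $\nu=0$, then $W\le2NL\sqrt T$ and we are done.

Let $\nu>0$. Put $\phi=g_t^n-g_s^n$ and $\delta=\max_{\mathcal X}|\phi|\le2G$, and suppose $\delta>0$. Let $c$ be the center of the ball in Assumption 5. Fix $x\in\mathcal X$, a unit vector $v$, and $\theta\in(0,1]$.

The segment with endpoints $(1-\theta)x+\theta(c\pm rv)$ lies in $\mathcal X$, has length $2\theta r$, and stays within $\theta R$ of $x$. By the mean value theorem, it contains a point $\xi$ with $\langle\nabla\phi(\xi),v\rangle\le\delta/(\theta r)$. Hence

$$\langle\nabla\phi(x),v\rangle\le\frac\delta{\theta r}+2\beta(\theta R)^\nu .$$

Taking $\theta=(\delta/2G)^{1/(1+\nu)}$ gives

$$\mathrm{Lip}(\phi)\le\Big(\frac{2G}r+2\beta R^\nu\Big)\Big(\frac\delta{2G}\Big)^\gamma,$$

which also holds when $\delta=0$.

For a partition in (2), the corresponding numbers $\delta_1,\dots,\delta_k$ sum to at most $V$, and $k\le T$. Since $2\gamma\le1$, concavity gives $\sum_i\delta_i^{2\gamma}\le T^{1-2\gamma}V^{2\gamma}$. Take square roots and sum over $n$. ∎

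## B Proof of Lemma 2

For $j\in I_t$ we have $\pi_j(t-1)=t-2^j$ and $\pi_j(t)=t$. For $j\notin I_t$ we have $\pi_j(t-1)=\pi_j(t)$. The total weight in (4) is therefore

$$2\alpha_t-\frac1J\sum_{j\notin I_t}\alpha_{\pi_j(t)}=m_t+\frac{|I_t|\alpha_t}J\le2\alpha_t .$$

This gives $e_t\le2\alpha_tR^2$. It also shows that the quadratic (4), evaluated at $u$, equals

$$\Big(m_t+\frac{|I_t|\alpha_t}J\Big)\|y_t-u\|^2+e_t.$$

Adding the terms of $A_{t-1}(u)$ with $j\notin I_t$ to both sides gives (5). ∎

## C Proof of Lemma 3

Give the comparator the slack

$$z_t^n=\min\Big\{R,\ \epsilon+\sum_{s=\tau_t^n+1}^t\|u_s-u_{s-1}\|\Big\}.$$

Since $u_{\tau_t^n}\in\mathcal K_{\tau_t^n}$, the pair $(u_t,z_t)$ is feasible for $\mathbf P_t$.

The objective of $\mathbf P_t$ is a linear function plus the Bregman divergence of $m_t\|x\|^2+\kappa\sum_nb^n\ln b^n$. First-order optimality and the three-point identity give, after dropping the terms $-\kappa d(b_{t+1}^n,\tilde b_t^n)$,

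$$\begin{aligned}\langle\ell_t,x_{t+1}-u_t\rangle\le{}&m_t\big(\|y_t-u_t\|^2-\|x_{t+1}-u_t\|^2-\|x_{t+1}-y_t\|^2\big)\\&+\kappa\sum_n\big[d(z_t^n,\tilde b_t^n)-d(z_t^n,b_{t+1}^n)\big].\end{aligned}\tag{11}$$

At a reset, $z_t^n=\tilde b_t^n=\epsilon$. Otherwise, $\tilde b_t^n=b_t^n$. In both cases,

$$d(z_t^n,\tilde b_t^n)=d(z_t^n,b_t^n)-d(\tilde b_t^n,b_t^n).\tag{12}$$

Since $e_t\ge\alpha_t\|x_t-y_t\|^2$ and $m_t\ge\alpha_t$,

$$\begin{aligned}\langle\ell_t,x_t-x_{t+1}\rangle+D\|x_{t+1}-x_t\|&\le2D\|x_t-y_t\|+2D\|x_{t+1}-y_t\|\\&\le\frac{e_t}2+m_t\|x_{t+1}-y_t\|^2+\frac{3D^2}{\alpha_t}.\end{aligned}\tag{13}$$

Add (11) and (13), and substitute (5) and (12). With $E_0=0$, this yields

$$\begin{aligned}&\langle\ell_t,x_t-u_t\rangle+D\|x_{t+1}-x_t\|+E_t-E_{t-1}\\&\quad\le\Phi_{t-1}(u_t)-\Phi_t(u_t)+\kappa\sum_n\big[d(z_t^n,b_t^n)-d(z_t^n,b_{t+1}^n)\big]\\&\qquad+2(\alpha_t-\alpha_{t-1})\|x_t-u_t\|^2+\frac{3D^2}{\alpha_t}.\end{aligned}$$

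We now sum over $t$. We have $\Phi_0(u_1)\le2\alpha_1R^2$ and $\Phi_T\ge0$. Because $\Phi_{t-1}$ has total weight $2\alpha_{t-1}$,

$$\Phi_{t-1}(u_t)-\Phi_{t-1}(u_{t-1})\le4R\alpha_T\|u_t-u_{t-1}\|.$$

The $\Phi$ terms thus contribute at most $2\alpha_1R^2+4R\alpha_TP(u)$.

On $[\epsilon,R]^2$ we have $|\partial_ad(a,b)|=|\ln(a/b)|\le\ln T\le J$. Also $d(z_1^n,b_1^n)=0$. Therefore

$$\sum_{t=1}^T\big[d(z_t^n,b_t^n)-d(z_t^n,b_{t+1}^n)\big]\le J\sum_{t=2}^T|z_t^n-z_{t-1}^n|\le2JP(u).$$

The last step holds because $z^n$ starts at its least possible value and its upward steps total at most $P(u)$. This proves (7). ∎

## D Proof of Theorem 1

For constant $\alpha$ we have $e_t=\alpha q_t$, which gives the formula for $E_t$. Since $\alpha R(R+\bar P)=\rho=D^2T/\alpha$, the right side of (7) is

$$2\alpha R^2+6\alpha RP(u)+3D^2T/\alpha\le9\rho.$$

The regret bound follows from convexity of $f_t$. ∎

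## E Proof of Theorem 2

For $s\ge2$ we have $x_s\in\mathcal K_{s-1}$. Hence

$$\sum_n[g_s^n(x_s)]_+\le\sqrt N\,\|g_s(x_s)-g_{s-1}(x_s)\|,$$

and the first slot contributes at most $NG$. This proves (9).

**Reduction to a signed sum.** Fix $n$, and let $\phi_s=g^n_{\tau_s^n}$ and $\Delta_s=\phi_s-\phi_{s-1}$ for $s\ge2$.

If $s$ is not a reset, then $[g_s^n(x_s)]_+=0$ and $\Delta_s\equiv0$.

If $s\ge2$ is a reset, then $[g_s^n(x_s)]_+=\Delta_s(x_s)+\phi_{s-1}(x_s)$. By $\mathbf P_{s-1}$, the point $x_s$ is within $b_s^n$ of a set on which $\phi_{s-1}\le0$. So

$$\phi_{s-1}(x_s)\le Lb_s^n\le2L\,d(\epsilon,b_s^n)+2L\epsilon,$$

where the second step is the inequality $2\ln z\le z$ at $z=b_s^n/\epsilon$. Summing, and using $T\epsilon=R$,

$$\sum_{s\le t}[g_s^n(x_s)]_+\le G+2LR+2L\sum_{s\le t}d(\tilde b_s^n,b_s^n)+\sum_{s=2}^t\Delta_s(x_s).\tag{14}$$

**Chaining.** The map $s\mapsto\tau_s^n$ is nondecreasing. Thus any family of disjoint integer intervals $H\subset[2,T]$ satisfies

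$$\sum_H\mathrm{Lip}\Big(\sum_{s\in H}\Delta_s\Big)^2\le W_n^2.\tag{15}$$

Put

$$Z=\sum_{s=1}^t\|x_s-y_s\|^2,\qquad Z_j=\sum_{1\le a\le t,\ 2^j\mid a}\|y_a-y_{a-2^j}\|^2,$$

so that $Q_t=Z+\frac1J\sum_jZ_j$. Decompose

$$\Delta_s(x_s)=\Delta_s(y_0)+\big[\Delta_s(x_s)-\Delta_s(y_s)\big]+\sum_j\big[\Delta_s(y_{\pi_j(s)})-\Delta_s(y_{\pi_{j+1}(s)})\big],$$

and sum over $s=2,\dots,t$. The first term telescopes to $\phi_t(y_0)-\phi_1(y_0)\le2G$. The second contributes at most $W_n\sqrt Z$, by Cauchy–Schwarz and (15).

The term of level $j$ vanishes unless $a=\pi_j(s)$ is an odd multiple of $2^j$. In that case $\pi_{j+1}(s)=a-2^j$. The slots $s\in[2,t]$ with a given such $a$ form an interval $H_a$, and together they contribute at most

$$\mathrm{Lip}\Big(\sum_{s\in H_a}\Delta_s\Big)\,\|y_a-y_{a-2^j}\|.$$

The intervals $H_a$ are disjoint, so level $j$ contributes at most $W_n\sqrt{Z_j}$. Finally, Cauchy–Schwarz gives

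$$\sqrt Z+\sum_j\sqrt{Z_j}\le\sqrt{1+J^2}\,\sqrt{Q_t}\le2J\sqrt{Q_t}.\tag{16}$$

Hence $\sum_{s=2}^t\Delta_s(x_s)\le2G+2JW_n\sqrt{Q_t}$. Substitute this into (14) and sum over $n$. ∎

## F Proof of Theorem 3

Apply (7) to a constant feasible $u$. For $t\ge2$,

$$2(\alpha_t-\alpha_{t-1})\|x_t-u\|^2\le\mu\|x_t-u\|^2+e_{t-1}/4,$$

and the left side vanishes for $t=1$. Also $f_t(x_t)-f_t(u)\le\langle\ell_t,x_t-u\rangle-\mu\|x_t-u\|^2$. Therefore

$$\mathrm{REG}(u)+\frac14\sum_{t=1}^Te_t+DT\,S_T\le2\alpha_1R^2+3D^2\sum_{t=1}^T\frac1{\alpha_t}.\tag{17}$$

The two regret bounds follow from $\alpha_t\ge D\sqrt T/R$ and $\alpha_t\ge\mu t/2$, respectively.

Since $\mathrm{REG}(u)\ge-DRT$, inequality (17) also gives $S_T=O(1)$ and $\sum_te_t=O(T)$. Thus $\alpha_{T+1}=O(T)$, and $\Lambda:=\ln(\alpha_{T+1}/\alpha_1)=O(\log T)$.

By Lemma 2, $e_t/(8R^2\alpha_t)\le1/4$. Since $z\le2\ln(1+z)$ on $[0,1]$,

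$$\frac{e_t}{\alpha_t}\le16R^2\ln\frac{\alpha_{t+1}}{\alpha_t}.$$

Comparing the definitions of $q_t$ and $e_t$, and using $m_t'\ge\alpha_t$,

$$q_t\le\frac{e_t}{\alpha_t}+\frac{R^2}J\sum_{j\in I_t}\Big(1-\frac{\alpha_{t-2^j}}{\alpha_t}\Big)\le\frac{e_t}{\alpha_t}+\frac{R^2}J\sum_{j\in I_t}\ln\frac{\alpha_t}{\alpha_{t-2^j}}.$$

For each fixed $j$, the last logarithms telescope over $t$ to at most $\Lambda$. Hence $Q_T\le17R^2\Lambda$. ∎

## G Proofs of Corollaries 1 and 2

**Corollary 1.** For any $x'\in\mathcal K_t$, convexity and the $D$-Lipschitz property of $f_t$ give

$$\langle\nabla f_t(x_t),x_t-x_t^\star\rangle+D\|x'-x_t\|\ge f_t(x')-f_t(x_t^\star)\ge0.\tag{18}$$

Take $x'=x_{t+1}$ and apply (8) with $u=x^\star$. This gives $E_T\le9\rho=9\alpha R(R+\bar P)$. Thus

$$Q_T\le18R(R+\bar P),\qquad S_T\le9NJ(R+\bar P),$$

and Theorem 2 gives the first violation bound. The second follows from Lemma 1 and $\min\{V,1+\bar P\}\le\sqrt{V(1+\bar P)}$. ∎

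**Corollary 2.** The first claim combines Theorems 2 and 3 with Lemma 1.

For the second, run the algorithm on the linearized constraints

$$\hat g_t^n(x)=g_t^n(x_t)+\langle\nabla g_t^n(x_t),x-x_t\rangle.$$

They are $L$-Lipschitz, bounded by $G+LR$, no larger than $g_t^n$, and equal to $g_t^n$ at $x_t$. So the violation is unchanged and every feasible comparator stays feasible. Theorems 2 and 3 hold for every realized sequence and therefore apply. It remains to bound the measure $\hat W$ of the linearized constraints.

We have

$$\mathrm{Lip}(\hat g_t^n-\hat g_s^n)\le\|\nabla g_t^n(x_t)-\nabla g_s^n(x_s)\|\le\mathrm{Lip}(g_t^n-g_s^n)+\beta\|x_t-x_s\|.$$

Hence $\hat W\le W+N\beta\|x\|_{(2)}$, where $\|x\|_{(2)}=\max(\sum_i\|x_{t_i}-x_{t_{i-1}}\|^2)^{1/2}$ is a seminorm and the maximum is over partitions.

A sequence that takes the values $z_1,\dots,z_k$ on consecutive intervals has seminorm at most $2(\sum_i\|z_i\|^2)^{1/2}$. Indeed, each interval contains the start of at most one nonzero increment and the end of at most one. Apply this to each nonconstant summand of

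$$x_t=y_0+(x_t-y_t)+\sum_j\big(y_{\pi_j(t)}-y_{\pi_{j+1}(t)}\big).$$

By (16), $\|x\|_{(2)}\le4J\sqrt{Q_T}$. So $\hat W=O(\sqrt V+\log^{3/2}T)$, and (10) completes the proof. ∎

## H COLDA with Expert Tracking

An expert with too large a step can incur too much violation, so the weights must penalize violation. The right penalty depends on $W$ and $V$, which are unknown. We instead compute it from each expert's own $E_t$.

Expert $i\in\{1,\dots,J\}$ is a copy of COLDA tuned as in Theorem 1 with $R+\bar P=4^iR$. Its value of $\rho$ is $\rho_i=2^iDR\sqrt T$. Its variables are marked $[i]$, and its resets are determined by its own points $x_t[i]$.

> **Algorithm 2 (COLDA-Expert).** Let $\eta=1/(4DR\sqrt T)$, and let $w_1$ be the probability vector with $w_1[i]\propto2^{-i}$. For $t=1,\dots,T$:
>
> 1. Play $x_t=\sum_iw_t[i]x_t[i]$. Pass $\ell_t=\nabla f_t(x_t)$ and $g_t$ to every expert, and obtain $x_{t+1}[i]$.
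> 2. Compute $v_t[i]=\sum_n[g_t^n(x_t[i])]_+$ and $C_t[i]=NG+\sum_{s\le t}v_s[i]$, and then
> $$\lambda_t[i]=\min\Big\{\frac{DR\sqrt T}{NG},\ \frac{\rho_i+E_t[i]}{J\,C_t[i]}\Big\},\qquad c_t[i]=\langle\ell_t,x_t[i]-x_t\rangle+D\|x_{t+1}[i]-x_t[i]\|.$$
> 3. Set $w_{t+1}[i]\propto w_t[i]\exp\big(-\eta(c_t[i]+\lambda_t[i]v_t[i])\big)$.

## I Proof of Theorem 4

For $t\ge2$, every $x_t[i]$ lies in the convex set $\mathcal K_{t-1}$, so $x_t$ does too. The bound $\mathrm{VIO}(T)\le NG+\sqrt NV$ follows as in (9).

**Step 1: exponential weights.** We have $|c_t[i]|\le2DR$ and $0\le\eta\lambda_t[i]v_t[i]\le1/4$. So $z=\eta(c_t[i]+\lambda_t[i]v_t[i])$ satisfies $|z|\le1$ and

$$z^2\le\frac1{2T}+\frac\eta2\lambda_t[i]v_t[i].$$

Using $e^{-z}\le1-z+z^2$, the logarithm of the normalizing constant in slot $t$ is at most

$$\frac1{2T}-\eta\sum_iw_t[i]\Big(c_t[i]+\frac12\lambda_t[i]v_t[i]\Big).$$

For any expert $k$, since $w_1[k]\ge2^{-k}$, these logarithms sum to at least $-k\ln2-\eta\sum_t(c_t[k]+\lambda_t[k]v_t[k])$. As $(k\ln2+\frac12)/\eta\le4\rho_k$, we obtain

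$$\sum_{t,i}w_t[i]\Big(c_t[i]+\frac12\lambda_t[i]v_t[i]\Big)\le\sum_tc_t[k]+\sum_t\lambda_t[k]v_t[k]+4\rho_k.\tag{19}$$

**Step 2: regret.** Since $1+T\le2^J$,

$$\sum_t\frac{v_t[k]}{C_t[k]}\le\ln\frac{C_T[k]}{NG}\le\ln(1+T)\le J.$$

Because $E_t[k]$ is nondecreasing, it follows that

$$\sum_t\lambda_t[k]v_t[k]\le\rho_k+E_T[k].\tag{20}$$

Given a feasible $u$, take the least $k\ge1$ with $4^kR\ge R+P(u)$. Then $k\le J$, since $R+P(u)\le RT$. Also $\rho_k\le2D\sqrt{TR(R+P(u))}$. Inequality (8) for expert $k$ reads

$$\sum_t\langle\ell_t,x_t-u_t\rangle+\sum_tc_t[k]\le9\rho_k-E_T[k].\tag{21}$$

Let $\hat x_t=\sum_iw_t[i]x_{t+1}[i]\in\mathcal K_t$. The inner products in $c_t[i]$ average to zero under $w_t$, so $\sum_iw_t[i]c_t[i]\ge D\|\hat x_t-x_t\|$. Combining (19)–(21),

$$\sum_t\big[\langle\ell_t,x_t-u_t\rangle+D\|\hat x_t-x_t\|\big]+\frac12\sum_{t,i}w_t[i]\lambda_t[i]v_t[i]\le14\rho_k\le28D\sqrt{TR(R+P(u))}.\tag{22}$$

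This proves the regret bound.

**Step 3: the penalties stay large.** Now use Assumption 4. Fix $i$ and $t$, drop the mark $[i]$, and put

$$F=\rho_i+E_t=\frac{D^2T}\alpha+\frac\alpha2Q_t+\frac{R\alpha}{NJ}S_t .$$

By the value of $\rho_i$ and the AM–GM inequality,

$$F\ge DR\sqrt T,\qquad F\ge D\sqrt{2TQ_t},\qquad F\ge2D\sqrt{\frac{TRS_t}{NJ}}.$$

Both parts of Theorem 2 apply to the expert, so

$$C_t\le4NG+2NLR+2JW\sqrt{Q_t}+\min\{\sqrt NV,\ 2LS_t\}.$$

Bound the minimum by the geometric mean and insert the three lower bounds on $F$. This gives

$$C_t=O\Big(\big(1+JW+\sqrt{JV}\big)\frac F{\sqrt T}\Big).$$

Since $V\ge1$, we conclude that, uniformly in $i$ and $t$,

$$\frac1{\lambda_t[i]}=O\Big(\frac{J^2(W+\sqrt V)}{\sqrt T}\Big).\tag{23}$$

**Step 4: violation.** Take $u=x^\star$ in (22). The first sum is nonnegative, by (18) with $x'=\hat x_t$. Convexity of $[g_t^n]_+$, together with (22) and (23), gives

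$$\mathrm{VIO}(T)\le\sum_{t,i}w_t[i]v_t[i]=O\big(J^2(W+\sqrt V)\sqrt{1+P}\big).$$

The remaining claims follow from Lemma 1. ∎

## J Proof of Theorem 5

We use $N=1$ and $f_t\equiv0$, so every feasible sequence is a dynamic benchmark. Fix positive integers $B,k$ with $Bk\le T$. Put $a=k^{-1/2}$ and fix $h\in[a,1]$. Only the first $k$ coordinates $x^1,\dots,x^k$ are used.

**The constraint family.** Let $\theta(z)=[|z|-1]_+$. Let $\tilde\theta$ be the $C^1$ function with $\tilde\theta(2)=1$ whose derivative equals $-1$ on $(-\infty,-10]$, equals $-\frac12$ at $1$, equals $1$ on $[2,\infty)$, and is affine on $[-10,1]$ and on $[1,2]$.

Integration gives $\tilde\theta(1)=\frac34$, $\tilde\theta(-10)=9$ and $\min\tilde\theta=\frac23$. Thus $\tilde\theta$ is convex, $1$-Lipschitz, and equal to $\theta$ outside $(-10,2)$. Moreover, $0\le\tilde\theta^2-\theta^2\le81$. The second derivatives of $\theta^2$ and $\tilde\theta^2$ lie in $[0,5]$ wherever they exist, and both functions are $C^1$.

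For $i\le k$ and $\sigma=\pm1$, define

$$\varrho_{i,\sigma}(x)=h\Big(\tilde\theta(\sigma x^i/h)^2+\sum_{l\le k,\ l\ne i}\theta(x^l/h)^2\Big)^{1/2},\qquad g_{i,\sigma}=\frac{\varrho_{i,\sigma}^{1+\nu}-\big(h\tilde\theta(a/h)\big)^{1+\nu}}{81}.$$

**Regularity.** The function $\varrho=\varrho_{i,\sigma}$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. It is also positive, $1$-Lipschitz, and at most $3$ on the unit ball. Hence $g_{i,\sigma}$ is convex, bounded by $1$ and $1$-Lipschitz there.

The gradient of $\varrho^2$ is $5$-Lipschitz and has norm at most $2\varrho$, and

$$\nabla\varrho^{1+\nu}=\tfrac{1+\nu}2\,\varrho^{\nu-1}\nabla\varrho^2.$$

Let $\varrho(x)\ge\varrho(y)$ and $\delta=\|x-y\|$. If $\varrho(x)\le\delta$, the gradients of $\varrho^{1+\nu}$ at $x$ and $y$ differ by at most $4\delta^\nu$. Otherwise they differ by at most

$$5\varrho(x)^{\nu-1}\delta+2\varrho(y)\big(\varrho(y)^{\nu-1}-\varrho(x)^{\nu-1}\big)\le7\varrho(x)^{\nu-1}\delta\le7\delta^\nu,$$

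where we used $\varrho(y)^\nu\le\varrho(x)^\nu$ and $\varrho(x)-\varrho(y)\le\delta$. So Assumption 5 holds with $\beta=1$.

Let $\varrho_0$ be defined like $\varrho$, with $\theta$ in every coordinate. Subadditivity of $z\mapsto z^{(1+\nu)/2}$ gives

$$0\le\varrho_{i,\sigma}^{1+\nu}-\varrho_0^{1+\nu}\le81h^{1+\nu}.$$

Any two members of the family $\{g_{i,\sigma}\}$ therefore differ by at most $h^{1+\nu}$ everywhere.

**The random instance.** Use $B$ blocks of $k$ slots. In slot $i$ of a block, present $g_{i,\sigma_i}$ with a fresh uniform sign $\sigma_i$. After the last block, repeat the last constraint.

The unit vector $a(\sigma_1,\dots,\sigma_k)$ satisfies every constraint of its block with equality, because $a\le h$. Taking these vectors as the benchmark gives

$$P\le2(B-1),\qquad V\le\max\{1,Bkh^{1+\nu}\}.$$

In each slot of a block, the decision is independent of the new sign. Drop the terms with $l\ne i$ and apply Jensen's inequality to get

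$$\mathbb E\,g_t(x_t)\ge\frac{h^{1+\nu}}{81}\Big(\tilde\theta(0)^{1+\nu}-\tilde\theta(a/h)^{1+\nu}\Big)\ge\frac{h^\nu a}{216}.$$

The last step uses $\tilde\theta\ge\frac34$ and $\tilde\theta'\le-\frac12$ on $[0,1]$. Hence

$$\mathbb E\,\mathrm{VIO}(T)\ge\frac{B\sqrt k\,h^\nu}{216}.\tag{24}$$

**Choice of parameters.** Let $B=\min\{1+\lfloor\bar P/2\rfloor,\lfloor\bar V\rfloor\}$. Then $P\le\bar P$ and $B\ge\frac13\min\{1+\bar P,\bar V\}$. Put $k_0=\lfloor T/B\rfloor\ge T/(2B)$ and $h_0=(\bar V/T)^{1/(1+\nu)}$.

*Case 1: $h_0\ge k_0^{-1/2}$.* Take $k=k_0$ and $h=h_0$. Then $V\le\bar V$. Since $\sqrt{\bar VT}(\bar V/T)^\gamma\ge\bar V$,

$$B\sqrt k\,h^\nu\ge\sqrt{BT/2}\,(\bar V/T)^\gamma\ge\Psi_\nu(\bar P,\bar V)/\sqrt6.$$

*Case 2: $h_0<k_0^{-1/2}$.* Take the largest $k\le k_0$ with $Bk^{(1-\nu)/2}\le\bar V$, which exists because $B\le\bar V$. Let $h=k^{-1/2}$. Then

$$B\sqrt k\,h^\nu=Bkh^{1+\nu}=Bk^{(1-\nu)/2}\le\bar V,$$

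so $V\le\bar V$. If $k<k_0$, maximality shows that this common value is at least $\bar V/\sqrt2$. If $k=k_0$, it is at least $(T/2)h_0^{1+\nu}=\bar V/2$.

In both cases, (24) is at least $\Psi_\nu(\bar P,\bar V)/600$. Some fixed choice of signs attains at least this expectation.

**Affine constraints.** For $\nu=1$, use $g_{i,\sigma}(x)=(a-\sigma x^i)/2$ with the same $B$ and with $k=\lfloor\bar V/B\rfloor$. Two such functions differ by at most $1$ on the ball, so $V\le\bar V$. The expected violation is at least

$$B\sqrt k/2\ge\sqrt{B\bar V/8}\ge\Psi_1(\bar P,\bar V)/5.\qquad∎$$

**Thin decision sets.** For the remark in Section 6, use one block of these affine constraints on $\mathcal X=[-a,a]^k$, for any $k\le T$. This set has diameter $2$. Then $P=0$ and $V\le\sqrt k$, while the expected violation is at least $\sqrt k/2$. Dividing the constraints by $a$ preserves Assumptions 1–3 with $G=1$, and gives $V\le k$ with expected violation at least $k/2$.
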